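\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,geometry,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Proof of Kargin's Non-Commutative Central Limit Theorem\\
by Induction on Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kargin's Central Limit Theorem gives a semicircle limit for sums of
self-adjoint variables under a condition weaker than freeness, provided that
the expectation is tracial, the moments of each order are uniformly bounded,
and the average variance has a positive limit. We prove this theorem by a
single induction on the order of the moment. The proof uses neither auxiliary
free variables nor partitions, and it needs only the part of Kargin's
condition that relates each summand to the earlier ones.
\end{abstract}

\section{Introduction}

Voiculescu's Central Limit Theorem (CLT) says that normalized sums of free
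random variables are asymptotically semicircular (\cite{voiculescu85}). Kargin
(\cite{kargin07}) replaced freeness with three identities for mixed moments,
which he called Condition A. His theorem applies to centered self-adjoint
summands whose moments are uniformly bounded and whose average variance has a
positive limit.

Kargin's proof follows Lindeberg. It adjoins a free semicircular family and
exchanges it for the given summands one at a time. This requires a reduction
of the mixed moments of the two families, an operator Taylor formula, and a
separate combinatorial bound on the moments of the mixed sums.

The shortest alternative that we know is the method of pair partitions
(\cite{speicher90}, \cite{bozejko_speicher96}, \cite{accardi98}). Bo\.{z}ejko
and Bryc point out its relevance in Section 4 of \cite{bozejko_bryc}, where
they extend Kargin's theorem to algebras with two states. In this method one
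expands the $m$-th power of the sum into $N^{m}$ monomials and bounds their
expectations. One discards the monomials in which some index occurs only once,
and shows by counting that those with a triple index are negligible. The
remaining pairings are evaluated by an induction that separates the crossing
ones from the non-crossing ones. Finally, one sums products of variances over
distinct indices and counts the non-crossing pairings.

The proof in this paper never expands the sum into its summands. We split off
only the last summand, so that we deal with words in two letters. Condition A
evaluates the words in which this summand occurs at most twice. H\"{o}lder's
inequality bounds the others by a \emph{lower} moment of the sum, which is
already known by induction. So one induction both bounds the moments and finds
their limits. The moment assumptions are the same as Kargin's, but only a
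one-sided part of Condition A is used.

The ideas behind this argument are not new. Expanding to second order in one
summand comes from \cite{lindeberg22} and \cite{kargin07}. Recursions for
moments in the number of summands are a familiar device, used for instance
under monotone independence in \cite{hasebe_saigo11}. Our recursion is a
discrete form of the moment equations of free Brownian motion, which follow
from the free It\^{o} formula (\cite{biane_speicher98}). Our one-sided
condition is a discrete analogue of the hypotheses in the free L\'{e}vy
characterization of \cite{bcg03}. The contribution of this paper is to observe
that the recursion controls its own error, and hence gives a complete proof of
Kargin's theorem.

Section 2 fixes the setting and states the theorem. The example in Section 3,
which is not needed for the proof, shows that the one-sided condition is
strictly weaker than Condition A. The proof is in Section 4, and Section 5
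contains some remarks.

\section{Background and Main Theorem}

As in \cite{kargin07}, $\mathcal{A}$ is a unital $\ast$-algebra of operators
and the \emph{expectation} $E$ is a positive linear functional with $E(I)=1$
and $E(XY)=E(YX)$. A self-adjoint $X$ has a \emph{spectral measure} $\mu_{X}$,
with $Ef(X)=\int f\,d\mu_{X}$. We write $\|X\|_{p}=(E|X|^{p})^{1/p}$. The
standard model is a von Neumann algebra with a normal tracial state. Unbounded
affiliated operators are allowed if all their moments are finite.

The only operator inequality that we need is H\"{o}lder's inequality for
traces (\cite{fack_kosaki86}, Theorem 4.2), which is also used in
\cite{kargin07}:
\begin{equation}
|E(X_{1}\cdots X_{m})|\leq \|X_{1}\|_{p_{1}}\cdots \|X_{m}\|_{p_{m}}
\qquad\text{if } p_{i}\geq 1 \text{ and }
\frac{1}{p_{1}}+\dots+\frac{1}{p_{m}}\leq 1.  \label{holder}
\end{equation}
(If the sum is less than $1$, insert an extra factor $I$ to get the usual
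form.)

Let $\xi_{1},\xi_{2},\dots$ be self-adjoint, with $E\xi_{i}=0$ and
$E\xi_{i}^{2}=\sigma_{i}^{2}$. Kargin's \emph{Condition A} requires the
following, for every $n$ and all monomials $U,V$ in these variables:

\begin{enumerate}
\item $E(\xi_{n}U)=0$ if $U$ does not contain $\xi_{n}$;

\item $E(\xi_{n}^{2}U)=\sigma_{n}^{2}E(U)$ if all indices in $U$ are less than
$n$;

\item $E(\xi_{n}U\xi_{n}V)=\sigma_{n}^{2}E(U)E(V)$ if all indices in $U$ and
$V$ are less than $n$.
\end{enumerate}

We say that the sequence satisfies \emph{Condition B} if, for every $n$ and
all $U,V$ in the unital algebra generated by $\xi_{1},\dots,\xi_{n-1}$,
\begin{equation}
E(\xi_{n}U)=0\qquad\text{and}\qquad
E(\xi_{n}U\xi_{n}V)=\sigma_{n}^{2}E(U)E(V).  \label{B}
\end{equation}
Condition A implies Condition B by linearity. (When $U$ or $V$ is the empty
monomial, use A(2) and traciality.) The difference is that A(1) also allows
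$U$ to contain later variables.

The standard semicircle law $\mu_{SC}$ has density $(2\pi)^{-1}\sqrt{4-x^{2}}$
on $[-2,2]$. Its odd moments vanish and its even moments are the Catalan
numbers (\cite{agz10}, Section 2.1.1). Thus its moments $c_{m}$ satisfy
\begin{equation}
c_{0}=1,\qquad c_{1}=0,\qquad
c_{m}=\sum_{a+b=m-2}c_{a}c_{b}\quad (m\geq 2),  \label{catalan}
\end{equation}
where $a$ and $b$ run over non-negative integers. Put
\begin{equation*}
T_{n}=\xi_{1}+\dots+\xi_{n},\qquad
v_{n}=\sigma_{1}^{2}+\dots+\sigma_{n}^{2},\qquad T_{0}=0,\quad v_{0}=0.
\end{equation*}

\begin{theorem}
\label{CLT}Let $\{\xi_{i}\}$ be centered self-adjoint random variables such
that\newline
(i) Condition B holds (in particular, it suffices that Condition A
holds);\newline
(ii) $E|\xi_{i}|^{k}\leq \mu_{k}<\infty$ for all $i$ and $k$;\newline
(iii) $\liminf_{N\rightarrow\infty} v_{N}/N>0$.\newline
Let $S_{N}=T_{N}/\sqrt{v_{N}}$. Then $E(S_{N}^{m})=c_{m}+O(N^{-1/2})$ for each
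$m$, and the spectral measure of $S_{N}$ converges weakly to $\mu_{SC}$.
\end{theorem}

This contains the main result of \cite{kargin07} (Theorem 5), which assumes
Condition A, (ii), and $v_{N}/N\rightarrow s$. The requirement $s>0$ is
implicit in that statement. It is used in Kargin's proof and cannot be
dropped: if $\xi_{1}$ is a symmetric $\pm 1$ variable and $\xi_{i}=0$ for
$i\geq 2$, then $S_{N}=\xi_{1}$ for all $N$.

\section{Example}

Let $x$ and $y$ be independent bounded real random variables with mean $0$ and
variance $1$, and suppose that $\mathbb{E}x^{3}\neq 0$. On $2\times 2$ random
matrices take $E=\frac{1}{2}\mathbb{E}\,\mathrm{Tr}$, and let
\begin{equation*}
\xi_{1}=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\xi_{2}=\begin{pmatrix}x&y\\y&-x\end{pmatrix}.
\end{equation*}
Passing to a free product, let $\xi_{3},\xi_{4},\dots$ be standard
semicircular variables, free from one another and from these matrices.

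\begin{proposition}
This sequence satisfies the assumptions of Theorem \ref{CLT} but does not
satisfy Condition A.
\end{proposition}

\textbf{Proof:} For $n=1$, (\ref{B}) is trivial. For $n=2$, the matrices $U$
and $V$ are deterministic and diagonal. Every entry of $\xi_{2}$ has mean $0$
and variance $1$, so $\sigma_{2}^{2}=2$, $E(\xi_{2}U)=0$, and
\begin{equation*}
E(\xi_{2}U\xi_{2}V)=\frac{1}{2}\sum_{i,j}U_{jj}V_{ii}=2E(U)E(V).
\end{equation*}
For $n\geq 3$, (\ref{B}) follows from the definition of freeness after
centering $U$ and $V$. Assumptions (ii) and (iii) are clear. However,
$\xi_{2}^{2}=(x^{2}+y^{2})I$, and therefore
$E(\xi_{1}\xi_{2}^{3})=\mathbb{E}[x(x^{2}+y^{2})]=\mathbb{E}x^{3}\neq 0$. So
A(1) fails. QED.

\section{Proof of the Main Result}

\textbf{Outline of Proof:} We show by induction on $m$ that adding one summand
changes $E(T_{n}^{m})$ and $c_{m}v_{n}^{m/2}$ by nearly the same amount, and
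then we sum over $n$. To pass from moments to measures we use the following
classical fact (\cite{billingsley95}, Theorems 30.1 and 30.2).

\begin{proposition}
\label{moments}If every moment of a sequence of probability measures on
$\mathbb{R}$ converges to the corresponding moment of a compactly supported
probability measure $\mu$, then the sequence converges weakly to $\mu$.
\end{proposition}

\textbf{Proof of Theorem \ref{CLT}:} We claim that, for every integer
$m\geq 0$,
\begin{equation}
E(T_{n}^{m})=c_{m}v_{n}^{m/2}+O\big(n^{(m-1)/2}\big)\qquad (n\geq 1),
\label{claim}
\end{equation}
where the implied constants, here and in the induction below, depend only on
$m$ and the bounds $\mu_{k}$. Dividing (\ref{claim}) by $v_{n}^{m/2}$ and
using (iii) gives $E(S_{n}^{m})=c_{m}+O(n^{-1/2})$. Proposition \ref{moments}
then gives the theorem.

For $m=0,1,2$ there is no error in (\ref{claim}), because $E\xi_{i}=0$ and
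$E(\xi_{j}\xi_{i})=0$ for $i<j$. Let $m\geq 3$ and assume the claim for all
smaller exponents. Write $T=T_{n-1}$, $v=v_{n-1}$ and $\xi=\xi_{n}$. Then
$v\leq \mu_{2}n$, and
\begin{equation}
E(T^{a})=c_{a}v^{a/2}+O\big(n^{(a-1)/2}\big)=O\big(n^{a/2}\big)
\qquad (0\leq a<m).  \label{hyp}
\end{equation}
(The first equality is exact when $n=1$.) Expand $T_{n}^{m}=(T+\xi)^{m}$ into
$2^{m}$ words in $T$ and $\xi$, and let $j$ be the number of letters $\xi$ in
a word.

\medskip
\emph{Words with $j\leq 1$.} The word with $j=0$ contributes $E(T^{m})$. By
traciality and (\ref{B}), each word with $j=1$ contributes
$E(\xi T^{m-1})=0$.

\medskip
\emph{Words with $j=2$.} Such a word is $T^{r}\xi T^{a}\xi T^{b-r}$, where
$a+b=m-2$ and $0\leq r\leq b$. By traciality and (\ref{B}), its expectation is
$\sigma_{n}^{2}E(T^{a})E(T^{b})$. There are $b+1$ choices of $r$, and by
symmetry in $a$ and $b$ we can replace this weight with
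$\frac{1}{2}[(a+1)+(b+1)]=\frac{m}{2}$. By (\ref{hyp}) and (\ref{catalan}),
these words contribute
\begin{equation*}
\frac{m}{2}\,\sigma_{n}^{2}\sum_{a+b=m-2}E(T^{a})E(T^{b})
=\frac{m}{2}\,\sigma_{n}^{2}\,c_{m}v^{m/2-1}+O\big(n^{(m-3)/2}\big).
\end{equation*}

\emph{Words with $j\geq 3$.} Let $p$ be whichever of $m-2$ and $m-1$ is even.
Then $2\leq p<m$ and $|T|^{p}=T^{p}$, so (\ref{hyp}) gives
$\|T\|_{p}=O(n^{1/2})$. Apply (\ref{holder}) with exponent $p$ for each $T$
and exponent $mp$ for each $\xi$. This is allowed because
\begin{equation*}
\frac{m-j}{p}+\frac{j}{mp}\leq \frac{m-3}{p}+\frac{1}{p}\leq 1.
\end{equation*}
By (ii), the expectation of the word is at most
$\|T\|_{p}^{m-j}\|\xi\|_{mp}^{j}=O(n^{(m-3)/2})$ in absolute value.

\medskip
Adding the three contributions, we get
\begin{equation}
E(T_{n}^{m})-E(T_{n-1}^{m})
=\frac{m}{2}\,\sigma_{n}^{2}\,c_{m}v^{m/2-1}+O\big(n^{(m-3)/2}\big).
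\label{step}
\end{equation}
We also have
\begin{equation}
c_{m}v_{n}^{m/2}-c_{m}v_{n-1}^{m/2}
=\frac{m}{2}\,\sigma_{n}^{2}\,c_{m}v^{m/2-1}+O\big(n^{(m-3)/2}\big).
\label{step2}
\end{equation}
Indeed, $c_{m}=0$ for odd $m$, and for even $m$ this follows from the binomial
formula for $(v+\sigma_{n}^{2})^{m/2}$. Subtract (\ref{step2}) from
(\ref{step}) and sum over $n=1,\dots,N$. The left side telescopes to
$E(T_{N}^{m})-c_{m}v_{N}^{m/2}$, and the right side is
$O(N\cdot N^{(m-3)/2})$. This is (\ref{claim}) for the exponent $m$. QED.

\section{Concluding Remarks}

1) The semicircle moments $g_{m}(t)=c_{m}t^{m/2}$ solve the triangular system
$g_{m}^{\prime}=\frac{m}{2}\sum_{a+b=m-2}g_{a}g_{b}$. The proof shows that,
up to a small error, the moments of $T_{n}$ follow Euler's scheme for this
system with steps $\sigma_{n}^{2}$.

2) In \cite{kargin07} the moments of the sums are bounded by discarding
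monomials in which some index occurs only once, and the method of pair
partitions starts in the same way. That step needs A(1) for later indices as
well as earlier ones. Here the bound comes from the induction hypothesis, and
(\ref{B}) is used only when $U$ and $V$ are powers of $T_{n-1}$.

\begin{thebibliography}{99}

\bibitem{accardi98} L. Accardi, Y. Hashimoto and N. Obata, Notions of
independence related to the free group, \emph{Infin. Dimens. Anal. Quantum
Probab. Relat. Top.} 1 (1998), 201--220.

\bibitem{agz10} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An
Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{bcg03} P. Biane, M. Capitaine and A. Guionnet, Large deviation bounds
for matrix Brownian motion, \emph{Invent. Math.} 152 (2003), 433--459.

\bibitem{biane_speicher98} P. Biane and R. Speicher, Stochastic calculus with
respect to free Brownian motion and analysis on Wigner space, \emph{Probab.
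Theory Related Fields} 112 (1998), 373--409.

\bibitem{billingsley95} P. Billingsley, \emph{Probability and Measure}, 3rd
ed., Wiley, 1995.

\bibitem{bozejko_bryc} M. Bo\.{z}ejko and W. Bryc, A quadratic regression
problem for two-state algebras with application to the Central Limit Theorem,
arXiv:0802.0266.

\bibitem{bozejko_speicher96} M. Bo\.{z}ejko and R. Speicher, Interpolations
between bosonic and fermionic relations given by generalized Brownian motions,
\emph{Math. Z.} 222 (1996), 135--160.

\bibitem{fack_kosaki86} T. Fack and H. Kosaki, Generalized $s$-numbers of
$\tau$-measurable operators, \emph{Pacific J. Math.} 123 (1986), 269--300.

\bibitem{hasebe_saigo11} T. Hasebe and H. Saigo, The monotone cumulants,
\emph{Ann. Inst. Henri Poincar\'{e} Probab. Stat.} 47 (2011), 1160--1170.

\bibitem{kargin07} V. Kargin, A proof of a non-commutative central limit
theorem by the Lindeberg method, \emph{Electron. Commun. Probab.} 12 (2007),
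36--50; arXiv:math/0703345.

\bibitem{lindeberg22} J. W. Lindeberg, Eine neue Herleitung des
Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, \emph{Math. Z.} 15
(1922), 211--225.

\bibitem{speicher90} R. Speicher, A new example of `independence' and `white
noise', \emph{Probab. Theory Related Fields} 84 (1990), 141--159.

\bibitem{voiculescu85} D. Voiculescu, Symmetries of some reduced free product
$C^{\ast}$-algebras, in \emph{Lecture Notes in Math.} 1132, Springer, 1985,
556--588.

\end{thebibliography}

\end{document}
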